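# MEMORY LIMITS FOR SEMI-VARYING COEFFICIENT MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine, up to logarithmic factors, how much memory is needed to separate varying from constant coefficients in sparse linear and logistic models. There are $n$ observations and $d$ predictors, with $d$ at most polynomial in $n$. A bounded number of coefficients are nonzero, and they have Hölder smoothness $s\ge 1/2$. The design is sub-Gaussian and well conditioned, but otherwise unknown. For procedures that read the data $P$ times and store $M$ bits, with $M$ at least polylogarithmic, the smallest identifiable variation is
$$\big\{n\min(G,\,G^{1/2},\,n^{1/(4s+1)})\big\}^{-s/(2s+1)},\qquad G=MP/d,$$
capped at one. A two-stage method on a randomly moving grid attains this boundary, and the lower bound holds for every algorithm. In the linear model with $\log n\lesssim d\le n$, we also show that constants are harder than zeros. If the non-varying coefficients may be arbitrary constants of polynomial size, then even a variation of order one cannot be identified unless $MP$ is at least of order $d$.

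*Key words and phrases:* Communication complexity, entropy power inequality, minimax separation, model selection, screening, semi-varying coefficient model, streaming data.

## 1. Introduction

Varying coefficient models (Hastie and Tibshirani (1993)) allow the effect of each predictor to change with an index. Let $(X_i,Y_i,Z_i)$, $1\le i\le n$, be independent copies of $(X,Y,Z)$, with $X\in\mathbb R^d$ and $Z\in[0,1]$. Suppose that
$$E(Y\mid X,Z)=\mu\{X^\top\beta(Z)\}.\tag{1.1}$$
We consider the linear model, $\mu(x)=x$, and the logistic model, $\mu(x)=e^x/(1+e^x)$ with $Y\in\{0,1\}$. When some coefficients are constant, (1.1) is a semi-varying coefficient model (Zhang, Lee, and Song (2002)). Put
$$\nu_j=\Big\{\int_0^1\Big(\beta_j-\int_0^1\beta_j\Big)^2\Big\}^{1/2},\qquad \mathcal S=\{j:\nu_j>0\}.$$
The selection problem is to find $\mathcal S$.

Computation has shaped the work on this problem. The cross-validation of Xia, Zhang, and Tong (2004) involves up to $2^d$ models, and Hu and Xia (2012) replaced it by one penalized fit. They also proposed two further economies. The first is to fit the curves on only about $n^{1/5}$ grid points. The second is to screen the predictors beforehand when $d$ is large. They left the theory of both open. They also observed that, technically, shrinking a coefficient to a constant is harder than shrinking it to zero.

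These proposals raise a question that does not depend on a particular estimator: how far can the data be compressed, while being read, before $\mathcal S$ is lost? We answer it for all algorithms that store $M$ bits and make $P$ passes. Let
$$G=\frac{MP}{d},\qquad \psi=\min\big(G,\,G^{1/2},\,n^{1/(4s+1)}\big),\qquad \rho=\min\big\{1,\,(n\psi)^{-s/(2s+1)}\big\}.\tag{1.2}$$
Under bounded sparsity, smoothness $s\ge1/2$ and a well-conditioned sub-Gaussian design, $\rho$ is the identification boundary up to powers of $\log n$. Here $d$ is at most polynomial in $n$ and $M$ is at least polylogarithmic.

Without a memory constraint, the benchmark is the testing rate $n^{-2s/(4s+1)}$ (Ingster (1993); Fan, Zhang, and Zhang (2001)). High-dimensional versions of (1.1) were studied in that setting by Li, Ke, and Zhang (2015) and Klopp and Pensky (2015). Quan and Lin (2024) treated the memory needed to estimate one regression curve. For sparse parametric problems, trade-offs that are linear in memory or communication per coordinate are due to Steinhardt and Duchi (2015), Braverman et al. (2016), and Dagan and Shamir (2018).

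The closest testing results concern a single distribution or signal. Diakonikolas et al. (2019) proved one-pass lower bounds for uniformity testing. Canonne and Yang (2024) gave a test whose gain is the square root of the memory, and asked for matching lower bounds. Szabó, Vuursteen, and van Zanten (2023) obtained a square-root law for non-interactive distributed detection.

Our results go beyond these in three respects. First, we prove the square-root law for any number of passes and for one nonparametric signal hidden among $d$ coordinates. The difficulty is that an algorithm may move its memory to a coordinate that it has begun to suspect. Second, the boundary is attained when the law of $X$ given $Z$ is unknown and is not smooth in $Z$. Third, we show that the difference between constants and zeros is intrinsic. Dense constants of polynomial size can raise the memory needed in one pass from polylogarithmic to order $d$.

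Section 2 describes the method, and Section 3 states the boundary. Section 4 treats dense constants, and Section 5 concludes. Assumptions and proofs are in the Appendix.

## 2. Methodology

### 2.1. Algorithms with bounded memory

An *$(M,P)$-algorithm* has at most $2^M$ states. It reads the observations $P$ times in the order $1,\dots,n$. After each observation it draws a new state from a distribution that may depend on the old state, that observation, its position and the pass number. The output $\hat{\mathcal S}$ is a function of the last state. Computation within an update is unrestricted.

Write $\ell=\log n$. The method uses the smoothness $s$, a bound $q\ge1$ on the number of nonzero coefficients, and the constant $\kappa$ of the Appendix. Constants $c,C>0$ depend only on $(s,q,\kappa)$, and $n$ is taken to be large.

### 2.2. Local fitting on a moving grid

Divide $[0,1]$ into $k$ equal intervals. On an interval $J$ with left endpoint $z_J$, put
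$$V=X\otimes(1,x,\dots,x^{\lceil s\rceil-1})^\top,\qquad x=k(Z-z_J),$$
$$L_J(w)=E\{\Phi(V^\top w)-YV^\top w\mid Z\in J\}.$$
Here $\Phi(y)=y^2/2$ in the linear model and $\Phi(y)=\log(1+e^y)$ in the logistic model. The vector $w$ has one block $w_j$ of polynomial coefficients for each predictor. Let $w^A$ minimize $L_J$ among vectors whose blocks vanish outside $A$.

A *fit with accuracy $v\le1$* on $p=|A|$ predictors starts from zero and applies
$$w\leftarrow w-\eta V_A\{\mu(V^\top w)-Y\},\qquad \eta=c_1v/p,\tag{2.1}$$
to the first $N=\lceil\ell^2/\eta\rceil$ observations in $J$. These are taken from a *window* of $\lceil2\kappa kN\rceil$ consecutive observations. The constant $c_1$ is small. In the logistic model, each iterate is projected onto a ball of large constant radius $R$. Numbers are stored to $C\ell$ bits.

A *probe* is a pair $(z,z')$ of independent uniform points of $[0,1]$. Given $A$, $j$ and $k$, it has a target $\Delta$.

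- If $j\notin A$, then $\Delta$ is the block $w_j^{A\cup\{j\}}$ for the interval containing $z$.
- If $j\in A$, evaluate at $z$ the polynomial $w_j^A$ for the interval containing $z$, and do the same for $z'$. Then $\Delta$ is the difference of the two values.

Replacing the minimizers by fits from one window gives an estimate $\hat\Delta$.

A small variation may be spread over the whole index range, or it may be tall and narrow. We therefore use a few accurate probes together with many short-lived ones. This allocation follows Levin's work investment strategy (see Goldreich (2014)). Given integers $n_0\ge1$ and $1\le g\le n_0^{2/(4s+1)}$, let
$$r=(n_0g^{1/2})^{-s/(2s+1)},\qquad t_0=n_0^{-s/(2s+1)},\qquad \mathcal T=\{1,\tfrac12,\tfrac14,\dots\}\cap[t_0,1].$$
The *score* of $j$ given $A$ is computed on disjoint windows as follows.

1. Take $k_*=\lceil r^{-1/s}\rceil$ and $v_*=r^2g^{1/2}$. Draw $g$ probes and estimate each target on two windows. Let $T$ be the average of the $g$ inner products $\hat\Delta^\top\hat\Delta'$.
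2. For each $t\in\mathcal T$, take $k_t=\lceil(\ell/t)^{1/s}\rceil$ and $v_t=t^2/\ell$. Run $\lceil t^2/(gr^2)\rceil$ successive batches of $g$ new probes, each batch on $\lceil\ell^2\rceil$ windows. A probe *fires* if $|\hat\Delta|\ge3t/4$ on most of its windows. Let $F_t$ be the fraction that fire.
3. Repeat Steps 1 and 2 independently $\lceil\ell^2\rceil$ times. The score is the median of the values $T+\sum_t t^2F_t$.

### 2.3. Two-stage selection

Split the observations into $q+1$ consecutive parts of nearly equal length.

The screening stage has $q$ rounds and starts from $A=\emptyset$. Round $i$ uses part $i$ to score every $j\notin A$. It adds to $A$ the $\lceil\ell^2\rceil$ indices with the highest scores, or all remaining indices if there are fewer. This is a form of iterated screening (Fan and Lv (2008)).

The selection stage uses the last part to score every $j\in A$. It returns
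$$\hat{\mathcal S}=\{j\in A:\text{the score of }j\text{ exceeds }\ell^6r^2\}.\tag{2.2}$$

### 2.4. Tuning parameters

We take
$$n_0=\big\lfloor n\min(G,1)/\ell^{24}\big\rfloor,\qquad g=\max\big\{1,\big\lfloor\min(G,\,n_0^{2/(4s+1)})\big\rfloor\big\},\tag{2.3}$$
and return the empty set if $n_0=0$. When $G<1$, the predictors take turns, and each sees only part of the data. When $G>1$, each predictor receives several probes. The proof of Theorem 1 gives the schedule.

## 3. Theoretical Properties

Let $\mathcal P$ be the class of laws that satisfy (1.1) and conditions (C1)–(C3) of the Appendix. Let $\mathcal P(\delta)$ consist of those for which every $\nu_j$ is either zero or at least $\delta$. The numbers $d$, $M$ and $P$ may depend on $n$. Both theorems hold for the linear model and for the logistic model.

**Theorem 1** (Selection consistency)**.** *Let $s\ge1/2$ and $d\le n^\kappa$. There is a constant $C$ such that, if $M\ge\ell^C$, the method of Section 2 can be run as an $(M,P)$-algorithm, and*
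$$\inf_{\mathcal P}\Pr\big(\{j:\nu_j\ge\ell^C\rho\}\subset\hat{\mathcal S}\subset\mathcal S\big)\to1.$$
*In particular, $\Pr(\hat{\mathcal S}=\mathcal S)\to1$ uniformly on $\mathcal P(\ell^C\rho)$.*

No lower bound on the nonzero constant coefficients is required.

**Theorem 2** (Optimality)**.** *Let $s\ge1/2$ and $d\le n^\kappa$. Every sequence of $(M,P)$-algorithms satisfies*
$$\limsup_{n\to\infty}\ \inf_{\mathcal P(\rho/\ell^7)}\Pr(\hat{\mathcal S}=\mathcal S)\le\frac12.$$
*This remains true if the algorithm has free access to all the pairs $(Y_i,Z_i)$.*

Table 1 displays the three regimes for $s=2$.

Table 1. The identification boundary for $s=2$, up to logarithmic factors.

| Budget $G=MP/d$ | Boundary |
|---|---|
| $n^{-1}\le G\le1$ | $(nG)^{-2/5}$ |
| $1\le G\le n^{2/9}$ | $n^{-2/5}G^{-1/5}$ |
| $G\ge n^{2/9}$ | $n^{-4/9}$ |

For fixed $d$, this shows what a grid of $n^{1/5}$ points can offer. It is more than is needed to identify variation of order $n^{-2/5}$, since a moving grid does that with polylogarithmic memory. It is too little for the unconstrained rate $n^{-4/9}$. If the kernel sums are accumulated to $O(\log n)$ bits each, no way of processing them improves on $n^{-11/25}$ by more than logarithmic factors.

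Theorem 2 rests on a result about interactive Gaussian testing. There are $m$ players, and player $i$ holds $U_{i1},\dots,U_{id}\in\mathbb R^k$. Under $Q_0$, all these vectors are independent $N(0,I_k)$. Under $Q_j$, one vector $\lambda\sim N(0,I_k)$ is drawn and $a\lambda$ is added to each of $U_{1j},\dots,U_{mj}$.

In a *protocol*, the players write public messages. Each message may depend on the speaker's input, private randomness and all earlier messages. The speaking order and message lengths are fixed, and a player may speak many times. Let $B\ge1$ be the total number of bits, let $\Pi$ be the transcript, and put
$$\mathcal D=\frac1d\sum_{j=1}^d\mathrm{TV}(Q_j^\Pi,Q_0^\Pi).$$

**Proposition 1.** *There is an absolute constant $C$ such that every protocol satisfies the following.*

(a) $\mathcal D\le Ca^2\{m(k+B)\}^{1/2}$.

(b) *For $0<\epsilon<1$,*
$$\mathcal D\le5\epsilon+Ca^2\big\{mk+\epsilon^{-1}m(m+B/d)\log(B+2)\big\}^{1/2}.$$

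(c) *If $L\ge C$ and $a^2k^{1/2}L\le1/C$, then*
$$\mathcal D^2\le C(a^2+a^4kL^2)B/d+CmBe^{-L}.$$

Part (a) has no logarithmic loss. With $d=1$ and $b\le k$ bits per player, detection requires the squared signal norm $a^2k$ to be at least of order
$$\min\{k/(mb^{1/2}),\,(k/m)^{1/2}\}.$$
Shared randomness is covered by conditioning on it. This is the rate of Szabó, Vuursteen, and van Zanten (2023) for non-interactive protocols with shared randomness, so interaction of the kind above does not improve it.

## 4. An Extension to Dense Constants

In the linear model, adding $X^\top\theta$ to $Y$ leaves $\mathcal S$ unchanged. It is therefore natural to ask that a selection rule work whatever the constant coefficients are. Let $\mathcal P'$ be the class in which
$$\beta(z)=\theta+\tilde\beta(z),\qquad \max_j|\theta_j|\le n^2,$$
where $\tilde\beta$ satisfies (C3), and (C1) and (C2) hold. Define $\mathcal P'(\delta)$ as before.

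**Theorem 3** (Constants versus zeros)**.** *Consider the linear model with $s\ge1/2$. There is a constant $C$ such that the following hold when $C\ell\le d\le n$.*

(a) *A one-pass algorithm with $d\ell^C$ bits has $\Pr(\hat{\mathcal S}=\mathcal S)\to1$ uniformly on $\mathcal P'\{\ell^C(d/n)^{s/(2s+1)}\}$.*

(b) *If $MP\le d/10$, every sequence of $(M,P)$-algorithms satisfies*
$$\limsup_{n\to\infty}\ \inf_{\mathcal P'(1/4)}\Pr(\hat{\mathcal S}=\mathcal S)\le\frac12.$$

On $\mathcal P$, Theorem 1 attains the separation in (a) with one pass and polylogarithmic memory. On $\mathcal P'$, the same task needs order $d$ bits whenever that separation is at most $1/4$. For $d=n^\alpha$ with $0<\alpha<1$, the memory requirement thus rises from a power of $\log n$ to a power of $n$.

## 5. Conclusion

For sparse linear and logistic models, and above a polylogarithmic amount of memory, the cost of limited storage is governed by $G=MP/d$. Up to logarithmic factors, extra memory acts like extra data while $G\le1$. It then yields a square-root return, and it stops helping at $G=n^{2/(4s+1)}$. Large dense constants remove the first of these regimes in the linear model.

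The method is designed to attain the boundary. We have not optimized its logarithmic factors or studied it numerically. The lower bounds concern data in sampling order, and do not apply to data already sorted by the index. Growing sparsity, unknown smoothness, the range $s<1/2$, and the exact boundary for dense bounded constants remain open here.

## Appendix: Assumptions and Proofs

Fix $\kappa\ge10$, and write $e=Y-\mu\{X^\top\beta(Z)\}$.

(C1) The density of $Z$ lies between $1/\kappa$ and $\kappa$ on $[0,1]$.

(C2) For every $z$ and every unit vector $u\in\mathbb R^d$,
$$E\{(u^\top X)^2\mid Z=z\}\ge1/\kappa,\qquad E\big[\exp\{(u^\top X)^2/\kappa\}\mid Z=z\big]\le2,$$
and $E\{\exp(e^2/\kappa)\mid Z=z\}\le2$.

(C3) The set $\mathcal S_0=\{j:\beta_j\not\equiv0\}$ has at most $q$ elements. Each $\beta_j$ has Hölder norm of order $s$ at most $\kappa$, where the norm involves derivatives up to order $\lceil s\rceil-1$.

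For a set $A$ and one of the $k$ intervals $J$, put
$$\varepsilon_A^2=\int_0^1|\beta_{A^c}|^2,\qquad u_J^2=k\int_J|\beta_{A^c}|^2.$$
The average of $u_J^2$ over the intervals is $\varepsilon_A^2$.

**Lemma A.1.** *Let $h=k^{-s}$ and $z\in J$. On $\mathcal P$,*
$$\sum_{j\notin A}\big|w_j^{A\cup\{j\}}\big|^2\le C(u_J+h)^2,\tag{A.1}$$
$$\max_{j\in\mathcal S_0\setminus A}\big|w_j^{A\cup\{j\}}\big|\ge c|\beta_{A^c}(z)|-Ch,\tag{A.2}$$
*where an empty maximum is zero. For $j\in A$, the polynomial with coefficients $w_j^A$ differs from $\beta_j$ on $J$ by at most $C(u_J+h)$. This last assertion also holds on $\mathcal P'$ when $A=\{1,\dots,d\}$.*

**Proof.** Given $Z\in J$, every unit projection of $V$ has second moment at least $c$ and sub-Gaussian norm at most $C$. Hence
$$cI\preceq\nabla^2L_J(w)\preceq CI,\qquad \|\nabla^2L_J(w)-\nabla^2L_J(w')\|\le C|w-w'|.\tag{A.3}$$
In the linear model this holds everywhere. In the logistic model it holds on any fixed ball. For the lower bound there, restrict the expectation to $|V^\top w|\le C$ and bound the omitted second moment by the Cauchy–Schwarz inequality.

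In the logistic model, write $\pi=\mu\{X^\top\beta(Z)\}$. The same truncation gives
$$L_J(w)\ge E\{\min(\pi,1-\pi)|V^\top w|\mid Z\in J\}\ge c|w|.$$
Since $L_J(0)=\log2$, all the minimizers are bounded by a constant. We choose $R$ so that their norms are at most $R-1$.

Let $w^\circ$ contain the Taylor polynomials of the coefficients on $J$. By (C2), (C3) and the equivalence of norms on polynomials of fixed degree,
$$|\nabla L_J(w^\circ)|\le Ch,\qquad c|\beta_{A^c}(z)|-Ch\le|w^\circ_{A^c}|\le C(u_J+h).$$
At the restriction of $w^\circ$ to $A$, the gradient therefore has norm at most $C(u_J+h)$. Strong convexity gives $|w^A-w^\circ|\le C(u_J+h)$. This proves the assertion about $j\in A$, including the case of $\mathcal P'$.

Put $\Gamma=\nabla L_J(w^A)$. Then $\Gamma_A=0$ and $|\Gamma|\le C(u_J+h)$. Since $w^A-w^\circ$ is supported on $A\cup\mathcal S_0$,
$$c|w^A-w^\circ|^2\le\langle\Gamma-\nabla L_J(w^\circ),\,w^A-w^\circ\rangle\le\big(|\Gamma_{\mathcal S_0\setminus A}|+Ch\big)|w^A-w^\circ|.$$
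Thus $|\Gamma_{\mathcal S_0\setminus A}|\ge c|\beta_{A^c}(z)|-Ch$.

Finally, let $\bar H$ be the Hessian on the blocks $A\cup\{j\}$, averaged along the segment from $w^A$ to $w^{A\cup\{j\}}$. The first-order conditions give $w_j^{A\cup\{j\}}=-(\bar H^{-1})_{jj}\Gamma_j$. By (A.3), its norm lies between $c|\Gamma_j|$ and $C|\Gamma_j|$. This proves (A.1) and (A.2). ∎

A window contains at least $N\ge\ell^2$ observations in each interval, except with probability $ke^{-c\ell^2}$. For the analysis, we fill any shortage with independent draws from that interval. The samples used in distinct intervals or distinct windows are then independent. Only polynomially many fits are made, so this changes the procedure with probability $o(1)$.

**Lemma A.2.** *Let $n^{-2}\le v\le1$. Work on $\mathcal P$, or on $\mathcal P'$ with $A=\{1,\dots,d\}$ and $d\le n$. A fit with accuracy $v$ satisfies $E|\hat w-w^A|^2\le v$. Its bias $|E\hat w-w^A|$ is at most $v$ in the linear model, and at most $Cp^{1/2}v$ in the logistic model.*

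**Proof.** Let $\xi$ be the stochastic gradient in (2.1). The residual at $w^A$ has a bounded fourth moment, and $E(|V_A|^4\mid Z\in J)\le Cp^2$. Hence
$$E(|\xi|^2\mid w)\le Cp(1+|w-w^A|^2).$$
Let $b_i$ be the mean squared error after $i$ steps. Projection does not increase the error. For small $c_1$, (A.3) therefore gives
$$b_i\le(1-c\eta)b_{i-1}+Cp\eta^2.$$
Since $b_0\le n^6$, we have $b_i\le v$ for $i\ge N/2$.

Let $H=\nabla^2L_J(w^A)$, restricted to $A$. The mean error $\bar e_i$ obeys
$$\bar e_i=(I-\eta H)\bar e_{i-1}+r_i,$$
where $r_i=0$ in the linear model. In the logistic model, the Taylor remainder contributes at most $C\eta b_{i-1}$ to $|r_i|$. Projection moves an iterate by at most $\eta|\xi|$, and it acts only if $|w-w^A|>1/2$ or $\eta|\xi|>1/2$. Its contribution is thus at most $C\eta p^{1/2}b_{i-1}+Cp\eta^2$. Iterating over the last $N/2$ steps gives the bias bounds.

Rounding toward zero to multiples of $n^{-C}$, with $C$ large, adds negligible terms to both recursions. By Chebyshev's inequality, no iterate in any fit exceeds $n^C$, except with probability $o(1)$. Thus $O(\ell)$ bits per number suffice. ∎

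We next record the cost of a score. The definitions and $s\ge1/2$ imply
$$g\le k_*,\qquad r\le t_0,\qquad t_0^2\le gr^2,\qquad v_*=r^{-1/s}/n_0\le r.\tag{A.4}$$
A window has length at most $Cpk\ell^2/v$, so Step 1 uses at most $Cp\ell^2n_0$ observations. Each $t$ in Step 2 uses at most
$$Cp\ell^5k_t\{(gr^2)^{-1}+t^{-2}\}\le Cp\ell^7n_0.$$

Divide a score into $g$ *threads*, each of which handles one probe from every batch, including Step 1. A thread needs a segment of at most $p\ell^{11}n_0$ observations and at most $p\ell^4$ bits. The threads' contributions are added before the median is taken. The next lemma holds whenever their segments are pairwise identical or disjoint.

Write $\Delta_*$ and $\Delta_t$ for the target of a random probe at resolutions $k_*$ and $k_t$. Define
$$W^-=E\min(|\Delta_*|,t_0)^2+\sum_{t\in\mathcal T}t^2\Pr(|\Delta_t|\ge t),$$
$$W^+=E|\Delta_*|^2+\sum_{t\in\mathcal T}t^2\Pr(|\Delta_t|\ge t/2).$$

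**Lemma A.3.** *In the setting of Lemma A.2, suppose that the model is linear or that $p\le C\ell^2$. With probability at least $1-e^{-c\ell^2}$, the score lies between $cW^--\ell^3r^2$ and $CW^++\ell^3r^2$.*

**Proof.** By the median step, it suffices to prove the bounds for one repetition with probability $3/4$.

In Step 2, each window has $|\hat\Delta-\Delta_t|\ge t/4$ with probability $O(1/\ell)$. Hence, with probability $1-o(1)$, all probes with $|\Delta_t|\ge t$ fire and none with $|\Delta_t|<t/2$ fires.

In Step 1, condition on the probes. Let $m_i$ be the mean of the estimate for probe $i$, and put $\bar m=g^{-1}\sum_i|m_i|^2$. By Lemma A.2 and (A.4), $m_i$ is within $C\ell r$ of its target. The $i$th inner product has mean $|m_i|^2$ and variance at most $C(|m_i|^2v_*+v_*^2)$.

Since $g\le k_*$, with probability $1-o(1)$ each probe shares an interval with at most $\ell$ probes. Probes that share no interval have independent estimates. The conditional variance of $T$ is therefore at most
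$$C\ell(\bar mv_*+v_*^2)/g\le C\ell(\bar mr^2+r^4).$$
So $|T-\bar m|\le\bar m/2+C\ell r^2$ with conditional probability at least $0.95$.

On these events, the claimed bounds hold with $W^\pm$ replaced by their empirical versions over the probes, and with additive error $C\ell^2r^2$. By Markov's inequality, the empirical $W^+$ is at most $20W^+$ with probability $0.95$.

The empirical $W^-$ is a sum of independent terms in $[0,r^2]$, by (A.4) and the number of probes in Step 2. Its variance is at most $r^2W^-$. It therefore exceeds $W^-/2-Cr^2$ with probability $0.95$. Combining these events proves the lemma. ∎

**Proof of Theorem 1.** If $n_0=0$, then $\rho\ge\ell^{-12}$, and the claim is trivial for large $C$. Otherwise, (2.3) gives $r\le\ell^C\rho$.

*Step 1 (Resources).* Throughout, $p\le q\lceil\ell^2\rceil+1\le\ell^3$. A thread thus needs at most $\ell^7$ bits and a segment of at most $\ell^{14}n_0$ observations. If $M\ge\ell^8$, we can run $cM/\ell^7$ threads at once. Each part of the data contains at least $c\ell^{10}/\min(G,1)$ disjoint segments.

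If $P\ge q+1$, give each round $\lfloor P/(q+1)\rfloor$ passes. Otherwise, perform all rounds in one pass. In either case, a round has room for
$$c\,\frac{M}{\ell^7}\cdot\frac{\ell^{10}}{\min(G,1)}\cdot P=c\ell^3d\max(G,1)\ge dg$$
threads. Process them in order of $j$. Between segments we keep only $A$, the current list of highest scores, and the totals for one unfinished score. These take at most $\ell^5$ bits.

The set $A$ is independent of the part on which it is used. We may therefore assume that Lemma A.3 holds for all of the at most $(q+1)d$ scores. We also use the elementary inequality
$$x^2\le4\min(x,t_0)^2+4\sum_{t\in\mathcal T}t^2\,1(x\ge t),\qquad 0\le x\le1.\tag{A.5}$$

*Step 2 (Screening).* At resolution $k_t$ we have $h\le t/\ell$. By (A.1), no $j\notin A$ has $|\Delta_t|\ge t/2$ unless $u_J\ge ct$, and then at most $Cu_J^2/t^2$ indices do. At resolution $k_*$ we have $h\le r$. Hence
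$$\sum_{j\notin A}W_j^+\le C\ell\varepsilon_A^2+Cr^2.$$
Apply (A.5) to a small constant multiple of $|\beta_{A^c}(z)|$, and use (A.2). This gives
$$\sum_{j\in\mathcal S_0\setminus A}W_j^-\ge c\varepsilon_A^2-Cr^2.$$

Suppose that $\varepsilon_A^2>\ell^4r^2$. The second inequality shows that some $j\in\mathcal S_0\setminus A$ has score at least $c'\varepsilon_A^2$. The first shows that at most $C\ell$ indices have a score that large. Thus the round adds a missing member of $\mathcal S_0$. Since $\varepsilon_A$ cannot increase, after $q$ rounds we have $\varepsilon_A^2\le\ell^4r^2$.

*Step 3 (Selection).* For $j\in A$, put $D=|\beta_j(z)-\beta_j(z')|$. Then $D\le2\kappa$ and $ED^2=2\nu_j^2$. Let $J$ and $J'$ be the intervals containing $z$ and $z'$. By Lemma A.1,
$$\big||\Delta|-D\big|\le C(u_J+u_{J'}+h).$$
Also $t^2\Pr(u_J+u_{J'}\ge ct)\le C\varepsilon_A^2$. If $\nu_j=0$, it follows that
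$$W_j^+\le C\ell\varepsilon_A^2+Cr^2\le C\ell^5r^2,$$
so $j\notin\hat{\mathcal S}$. In general, (A.5) with $x=D/(2\kappa)$ gives
$$W_j^-\ge c\nu_j^2-C\ell^5r^2.$$
If $\nu_j\ge\ell^4r$, then $\nu_j>\varepsilon_A$, so $j\in A$, and its score exceeds $\ell^6r^2$. This proves the theorem. ∎

For the lower bounds, $I$ denotes mutual information, $\mathrm{KL}$ denotes Kullback–Leibler divergence, and $H^2(F,F')=\int(\sqrt{dF}-\sqrt{dF'})^2$. The probability of a transcript, given the inputs, is a product with one factor for each player. Independent inputs therefore remain independent given the transcript. We use three published results.

**(F1)** (Hadar et al. (2019, Theorems 4 and 5).) Two players hold standard Gaussian vectors $S$ and $S'$, whose coordinate pairs are independent with correlation $\varrho$. For any privately randomized interactive protocol,
$$\mathrm{KL}\big(F_\varrho^{S,\Pi}\,\|\,F_0^{S,\Pi}\big)\le\varrho^2 I_\varrho(S,S';\Pi).$$
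The subscript is the correlation under which a quantity is computed. When only the second player speaks, this is the Gaussian data processing inequality $I(S;\Pi)\le\varrho^2I(S';\Pi)$.

**(F2)** (Entropy power inequality; Dembo, Cover, and Thomas (1991).) For independent vectors $U_1,\dots,U_\tau$ with finite second moments and finite differential entropies $\mathsf h(U_i)$,
$$\mathsf h\Big(\tau^{-1/2}\sum_iU_i\Big)\ge\tau^{-1}\sum_i\mathsf h(U_i).$$

**(F3)** (Jayram (2009); see Braverman et al. (2016).) Let the players' inputs be independent. Let $F_0$ and $F_{\rm all}$ be the transcript laws when all inputs have law $\omega$ and law $\omega'$, respectively. Let $F_i$ be the transcript law when only input $i$ is changed to $\omega'$. Then, for an absolute constant $C$,
$$H^2(F_{\rm all},F_0)\le C\sum_iH^2(F_i,F_0).$$

**Lemma A.4.** *Let $d=1$ and $U=(U_1,\dots,U_m)$. Suppose that a protocol with finitely many transcripts has $I(U;\Pi)\le\mathcal I$ under every law of $U$. Then*
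$$\mathrm{TV}(Q_1^\Pi,Q_0^\Pi)\le Ca^2\{m(k+\mathcal I)\}^{1/2}.$$

**Proof.** By adding silent players, we may assume that $m$ is a power of two. For $\tau=1,2,4,\dots,m$, divide the players into consecutive groups of size $\tau$. Let $R_\tau$ be the law under which each group has its own independent copy of $\lambda$. Then $R_m=Q_1$, and
$$\mathrm{KL}(R_1\|Q_0)=\tfrac12mk\{a^2-\log(1+a^2)\}\le mka^4/4.$$

To compare $R_{2\tau}$ with $R_\tau$, let $S$ collect the standardized sums over the groups of size $\tau$. Under $R_\tau$ these sums are independent. Under $R_{2\tau}$, two sibling sums have coordinatewise correlation
$$\varrho=\tau a^2/(1+\tau a^2).$$
Given $S$, the inputs have the same law in both cases, and this law is a product over groups.

Give the left sibling sums to one party and the right sibling sums to another. The two parties can generate the inputs privately and simulate the protocol. By (F1),
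$$\mathrm{KL}(R_{2\tau}^\Pi\|R_\tau^\Pi)\le\varrho^2I(S;\Pi),\tag{A.6}$$
where information is now computed under $R_{2\tau}$.

Let $\boldsymbol\lambda$ collect the latent vectors of $R_{2\tau}$. The inputs are independent given $\boldsymbol\lambda$, and also given $(\boldsymbol\lambda,\Pi)$. Given $\boldsymbol\lambda$, a group sum divided by $\tau^{1/2}$ has the same entropy as a single input. Applying (F2) conditionally on $(\boldsymbol\lambda,\Pi)$, and adding over groups, gives
$$I(S;\Pi\mid\boldsymbol\lambda)\le\tau^{-1}\sum_iI(U_i;\Pi\mid\boldsymbol\lambda)=\tau^{-1}I(U;\Pi\mid\boldsymbol\lambda)\le\mathcal I/\tau.$$

The sums over groups of size $2\tau$ are functions of $S$ and are sufficient for $\boldsymbol\lambda$. The data processing case of (F1) therefore gives
$$I(\boldsymbol\lambda;\Pi)\le\frac{2\tau a^2}{1+2\tau a^2}\,I(S;\Pi).$$
Sufficiency also gives $I(S;\Pi)=I(\boldsymbol\lambda;\Pi)+I(S;\Pi\mid\boldsymbol\lambda)$. Hence
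$$I(S;\Pi)\le(1+2\tau a^2)\,\mathcal I/\tau.$$
By (A.6), $\mathrm{KL}(R_{2\tau}^\Pi\|R_\tau^\Pi)\le\tau a^4\mathcal I$. Apply Pinsker's inequality and sum the geometric series in $\tau^{1/2}$. ∎

Lemma A.4 needs an information bound under the intermediate laws $R_\tau$, but division by $d$ is available only under $Q_0$. The next lemma bridges this gap. It is in the spirit of the information odometer of Braverman and Weinstein (2015).

**Lemma A.5.** *Let $d=1$, and let a protocol of $B$ bits have $I(U;\Pi)=I_0$ under $Q_0$. For every integer $D\ge1$, there is a protocol that reproduces its messages until it publicly stops, and has the following properties.*

(i) *Under $Q_0$, it stops with probability at most $(2I_0+5m)/D$.*

(ii) *Under every input law, its information is at most $D+(D+1)\log(B+1)$.*

**Proof.** In a given round, let $p(x)$ be the probability of message $x$ given the speaker's input and the history. Let $\bar p(x)$ be its probability under $Q_0$ given only the history. Player $i$ keeps the running sum $\Lambda_i$ of $\log\{p(x)/\bar p(x)\}$ over its own messages. It also keeps the running maximum $\Lambda_i^*\ge0$.

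With each message, the speaker announces the resulting increase of $\lceil\Lambda_i^*\rceil$. If the total of all announced increases would exceed $D$, the speaker writes "stop" instead, and all later messages are blank.

For (i), run the original protocol to its end under $Q_0$. The final sums satisfy $\sum_iE\Lambda_i=I_0$. Given the inputs, $e^{-\Lambda_i}$ is a nonnegative supermartingale. Optional stopping at the first passage of a level $x$ gives
$$\Pr(\Lambda_i^*\ge x)\le2\Pr(\Lambda_i\ge x-\log2)$$
for the final values. The negative part of $\Lambda_i$ has mean at most $Ee^{-\Lambda_i}\le1$. Integrating in $x$ yields $E\lceil\Lambda_i^*\rceil\le2E\Lambda_i+5$. Markov's inequality proves (i).

For (ii), a new transcript consists of a prefix $\pi$ of the old transcript and a list of increases. There are at most $B$ rounds. The length of the prefix and the list therefore have at most $(B+1)^{D+1}$ possible values together.

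For every input, the new transcript has probability at most $e^DQ_0(\pi)$, because the running sums along an accepted prefix add up to at most $D$. The weights $Q_0(\pi)(B+1)^{-D-1}$ have total mass at most one. Mutual information is at most the expected log likelihood ratio against any such weights, which proves (ii). ∎

**Proof of Proposition 1.** Fix $j$, and regard all coordinates other than $j$ as private randomness. This gives a protocol with $d=1$. Part (a) follows from Lemma A.4 with $\mathcal I=B\log2$.

Put $I_j=I(U_{1j},\dots,U_{mj};\Pi)$ and $I_{ij}=I(U_{ij};\Pi)$, both under $Q_0$. Independence gives the usual direct-sum bounds (Bar-Yossef et al. (2004))
$$\sum_iI_{ij}\le I_j,\qquad \sum_jI_j\le B.\tag{A.7}$$

For (b), apply Lemma A.5 with $D=\lceil(m+B/d)/\epsilon\rceil$, and call the new transcript $\Pi'$. For any set $E$ of transcripts, the event that $\Pi\in E$ and no stop occurs is determined by $\Pi'$. Hence
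$$\mathrm{TV}(Q_j^\Pi,Q_0^\Pi)\le Q_0(\text{stop})+\mathrm{TV}(Q_j^{\Pi'},Q_0^{\Pi'}).$$
By (A.7), the first term averages to at most $5\epsilon$. Lemma A.4 bounds the second, and (b) follows.

For (c), fix $i$ and $j$. Let $F(\omega)$ be the transcript law when $U_{ij}$ has law $\omega$ and all other vectors are independent standard Gaussians. Put $\omega_0=N(0,I_k)$, $\omega_1=N\{0,(1+a^2)I_k\}$ and $\zeta=a^2k^{1/2}L$. By chi-square tail bounds, the set
$$\mathcal G=\big\{u:\big||u|^2-k\big|\le9k^{1/2}L\big\}$$
has probability at least $1-2e^{-L}$ under both laws. On $\mathcal G$, we have $|d\omega_1/d\omega_0-1|\le C\zeta$.

Replace this density by one outside $\mathcal G$ and normalize, obtaining $\tilde\omega$. Then $\mathrm{TV}(\tilde\omega,\omega_1)\le Ce^{-L}$, and $|d\tilde\omega/d\omega_0-1|\le C(\zeta+e^{-L})$ everywhere.

The likelihood ratio of $F(\tilde\omega)$ to $F(\omega_0)$ is the posterior mean of $d\tilde\omega/d\omega_0$ under $Q_0$. Apply Pinsker's inequality to the posterior law of $U_{ij}$. It bounds the chi-square divergence of these two transcript laws by $C(\zeta+e^{-L})^2I_{ij}$. Consequently,
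$$H^2\{F(\omega_1),F(\omega_0)\}\le C\zeta^2I_{ij}+CBe^{-L}.\tag{A.8}$$

Now let $U_{ij}=a\lambda+N(0,I_k)$, which has law $\omega_1$. Given $U_{ij}\in\mathcal G$, its density with respect to $\omega_0$ is bounded by $C$. Using $F(\omega_0)$ as a reference law, its information with $\Pi$ on that event is at most $CI_{ij}$.

The indicator of $\mathcal G$ has entropy at most $CLe^{-L}$, and the complement contributes at most $2Be^{-L}$. Thus $I(U_{ij};\Pi)\le CI_{ij}+C(L+B)e^{-L}$. Since $H^2\le\mathrm{KL}$, (F1) gives
$$E_\lambda H^2\big[F\{N(a\lambda,I_k)\},F(\omega_1)\big]\le I(\lambda;\Pi)\le Ca^2I_{ij}+CBe^{-L}.\tag{A.9}$$

Given $\lambda$, the inputs under $Q_j$ are independent. Convexity, (F3), (A.8) and (A.9) yield
$$H^2(Q_j^\Pi,Q_0^\Pi)\le C(a^2+\zeta^2)\sum_iI_{ij}+CmBe^{-L}.$$
Average over $j$, and use (A.7) and $\mathrm{TV}\le H$. ∎

**Proof of Theorem 2.** Put $k=\lceil\rho^{-1/s}\rceil$ and $b=k^{-s}\ell^{-5}$. Fix a nonzero smooth function $\phi$ supported in $(0,1)$, with $|\phi|\le1$ and $\int\phi=0$. For $\lambda\sim N(0,I_k)$, let
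$$\gamma(z)=b\sum_{l=1}^k\lambda_l\,\phi(kz-l+1).$$

*Step 1 (Hypotheses).* Under the null, $X\sim N(0,I_d)$, $Z$ is uniform, and $X,Y,Z$ are independent. In the linear model, take $Y\sim N(0,1)$ and put $\tilde Y=Y$. In the logistic model, take $Y$ to be Bernoulli$(1/2)$ and put $\tilde Y=Y-1/2$.

Under alternative $j$, add $\gamma(Z)\tilde Y$ to the $j$th predictor. By Bayes' rule, (1.1) then holds with
$$\beta_j=\gamma/(1+\gamma^2)\ \ \text{(linear)},\qquad \beta_j=\gamma\ \ \text{(logistic)},$$
and all other coefficients are zero.

With probability tending to one, $\max_l|\lambda_l|\le\ell$ and $|\lambda|^2\ge k/\ell^2$. On this event, $\gamma$ and $\beta_j$ have Hölder norms $O(\ell^{-4})$, conditions (C1)–(C3) hold, and $\nu_j\ge cb/\ell\ge\rho/\ell^7$.

*Step 2 (Reduction).* The pairs $(Y_t,Z_t)$ have the same law under all hypotheses and are independent of $\lambda$. Condition on them. Divide the observations into $m=\lceil n/k\rceil$ consecutive blocks of length at most $k$.

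For block $i$ and interval $l$, let $v_{il}$ have entries $\phi(kZ_t-l+1)\tilde Y_t$, where $t$ ranges over the observations of the block that fall in the interval. With probability tending to one, every such vector has at most $\ell/4$ entries and $\max_t\tilde Y_t^2\le4\ell$. Then $|v_{il}|\le\ell$ for all $i$ and $l$.

Take $a=b\ell$ in the Gaussian problem. Player $i$ generates the corresponding entries of predictor $j$ as
$$\ell^{-1}v_{il}\,(U_{ij})_l+N\big(0,\,I-\ell^{-2}v_{il}v_{il}^\top\big).$$
This has the required law under the null and under every alternative. The players run the algorithm and publish its state at the end of each block in each pass. This is a protocol with $B=mMP$ bits, so $B/d=mG$.

*Step 3 (The three regimes).* Since $k^{2s+1}\ge n\psi$, $k\le n$ and $s\ge1/2$,
$$ma^2\le2\ell^{-8}/\psi,\qquad ka^2\le\ell^{-8}.$$
In the first two cases below, $B$ is at most polynomial in $n$.

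*Case 1.* Suppose that $\psi=G$. Proposition 1(c), with $L=\ell^2$, gives $\mathcal D^2\le Cma^2G+o(1)=o(1)$.

*Case 2.* Suppose that $\psi=G^{1/2}$, so that $G\ge1$. Proposition 1(b), with $\epsilon=1/\ell$, gives
$$\mathcal D\le5/\ell+C\big\{(ma^2)(ka^2)+(ma^2)^2G\ell^2\big\}^{1/2}=o(1).$$

*Case 3.* Suppose that $\psi=n^{1/(4s+1)}$. Then $k\le2\psi^2$. Even for the complete inputs, $\mathrm{KL}(Q_j\|Q_0)\le k(ma^2)^2/4=o(1)$.

In every case, the null probability of $\hat{\mathcal S}=\emptyset$ and the average alternative probability of $\hat{\mathcal S}\ne\emptyset$ add up to at most $1+o(1)$. Together with Step 1, this proves the theorem. ∎

**Proof of Theorem 3.** For (a), omit the screening stage. Take $A=\{1,\dots,d\}$, $g=1$ and $n_0=\lfloor n/(d\ell^{11})\rfloor$; the claim is trivial if $n_0=0$. One thread computes all $d$ scores from the same probes and fits, in one pass and with at most $d\ell^4$ bits. Lemmas A.1–A.3 apply with $\varepsilon_A=0$. Step 3 of the proof of Theorem 1 then gives the result.

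For (b), we use a Gaussian form of the discrepancy argument for inner products (Chor and Goldreich (1988)). Let $X\sim N(0,I_d)$, $e\sim N(0,1)$ and a uniform $Z$ be independent. Write $X=(X^{(1)},\tilde X)$ with $\tilde X\in\mathbb R^{d-1}$. Draw one vector $\vartheta\sim N(0,I_{d-1})$, and put $\Lambda=n^{3/2}$. We compare
$$Y=\Lambda\vartheta^\top\tilde X+e\qquad\text{and}\qquad Y=ZX^{(1)}+\Lambda\vartheta^\top\tilde X+e.$$
With probability tending to one, both laws lie in $\mathcal P'(1/4)$. Change the observations from the first model to the second one at a time. It suffices to show that each change moves the law of the final state by $o(1/n)$ in total variation.

Consider the change at position $t$. Condition on $Z_t$ and $X_t^{(1)}$, and put $\alpha=Z_tX_t^{(1)}$. Write $x=\tilde X_t$ and $y=Y_t/\Lambda$.

Let $\pi$ record the states just before and just after position $t$ in every pass, together with the final state. It has at most $2^{3MP}$ values. Given $(x,y,\vartheta)$, its probability factors as $f_\pi(x,y)h_\pi(\vartheta)$. Both factors lie in $[0,1]$, and $\sum_\pi f_\pi h_\pi=1$.

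Let $K$ be the difference of the densities of $N(\alpha/\Lambda,\Lambda^{-2})$ and $N(0,\Lambda^{-2})$. We must bound
$$\sum_\pi\Big|\int E\big\{f_\pi(x,y)h_\pi(\vartheta)K(y-\vartheta^\top x)\big\}\,dy\Big|.\tag{A.10}$$
Fix a Schwartz function $\chi$ whose Fourier transform equals one on $[-1,1]$. Write $K=K_1+K_2$ with $K_1=K*\chi$. The contribution of $K_1$ to (A.10) is at most
$$\|K_1\|_1\le|\alpha|\,\|\chi'\|_1/\Lambda.$$
By a first-moment bound, the contribution of $K_2$ from $|y|>n^3$ is at most $Cn^{-3}(d^{1/2}+|\alpha|)$.

The Fourier transform of $K_2$ vanishes on $[-1,1]$ and has $L_1$ norm at most $C\Lambda$. Let $x'$ be an independent copy of $x$. For $|\xi|\ge1$ and every $y$, the Cauchy–Schwarz inequality in $\vartheta$ gives
$$\big|E\{f_\pi(x,y)h_\pi(\vartheta)e^{-\mathrm i\xi\vartheta^\top x}\}\big|^2\le Ee^{-\xi^2|x-x'|^2/2}\le3^{-(d-1)/2}.$$
By Fourier inversion, the contribution of $K_2$ from $|y|\le n^3$ is at most
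$$Cn^3\Lambda\,2^{3MP}\,3^{-(d-1)/4}\le Cn^{9/2}\,2^{-0.09d}.$$
This is $O(n^{-2})$ when $d\ge C\ell$ with $C$ large. Averaging over $\alpha$ shows that (A.10) is $O(n^{-3/2})$, uniformly in $t$. This proves (b). ∎
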